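\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\W}{\bv{W}}
\newcommand{\w}{\bv{w}}
\newcommand{\x}{\bv{x}}
\newcommand{\p}{\bv{p}}
\newcommand{\vv}{\bv{v}}
\newcommand{\uu}{\bv{u}}
\newcommand{\one}{\bv{1}}
\newcommand{\bbeta}{\bv{\beta}}
\newcommand{\bSigma}{\bv{\Sigma}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rs}{R_{\mathrm{safe}}}
\newcommand{\Ra}{R_{\mathrm{all}}}
\allowdisplaybreaks

\title{A Characterization of Pairwise Matching for an Incidence Outcome, and Its Exact Price with Many Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
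\maketitle

\begin{abstract}
We study two-arm experiments on $N$ subjects with an incidence (binary) outcome, equal arm sizes and equal assignment probabilities, analyzed by the difference in means. Call a design \emph{safe} if no response probabilities make its mean squared error exceed that of the Horvitz--Thompson estimator under independent coin tosses. Our first main result is that a design is safe if and only if it has the same covariance matrix as pairwise matching on a randomly drawn set of pairs. So for any sample size and any covariates, the Bayes and minimax problems over all safe designs are solved by matching. Our second main result gives the price of safety. Take $d$ independent standard Gaussian covariates with $\sqrt{\log N}\ll d\le N^{o(1)}$, and a monotone single-index response. Relative to complete randomization, the minimax excess error of safe designs is asymptotic to $(2/\pi)\arcsin N^{-1/d}$. That of all designs is asymptotic to $(2/\pi)^{3/2}(k+k^2/d)^{-1/2}$, where $k$ is the largest integer with $\binom{d+k}{k}\le N$. The ratio of the two tends to infinity throughout this range.
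\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of this paper is to determine how far the optimality of pairwise matching (PM) extends in a trial with an incidence outcome. There are $N=2n$ \emph{subjects} whose \emph{covariates} $\x_i\in\R^d$ are seen in advance. A \emph{design} draws an \emph{assignment} $\w\in\{-1,+1\}^N$ that places half of them in each arm. A binary \emph{response} is then recorded, and the risk difference is estimated by the difference in means. The PM design of \citet{Greevy2004} forms $n$ pairs and splits each by a coin toss.

\citet{KKA} showed that when the subjects can be sorted by risk, PM on consecutive subjects is at least as good as balanced complete randomization (BCRD) and every block design. They also showed that it minimizes, over all designs, the worst case of the design-dependent part of the mean squared error (MSE). \citet{Bai2022} proved optimality among stratified designs for general outcomes, by observing that a stratified design is a mixture of PM designs. \citet{Kallus2018} obtained PM from a Lipschitz imbalance criterion, and \citet{Azriel2022,Azriel2026} give further optimality properties of blocking. Two questions raised by \citet{KKA} motivate us. The first is whether one can optimize beyond block designs. The second is what happens with several covariates, where the ordering by risk is unknown.

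The closest work on the second question is \citet{Cyt2026}. For covariates in a cube, he shows that no pairing rule has worst-case excess variance of smaller order than $N^{-2/d}$, even for linear responses. He also gives rates for smooth and additive responses, using the Gram--Schmidt walk \citep{Bansal2019,Harshaw2024}. Those classes do not contain the monotone single-index responses, which may jump and whose direction is unknown. The extreme responses of this kind are indicators of halfspaces. For fixed $d$, the discrepancy of halfspaces is known to have worst-case order $N^{1/2-1/(2d)}$, and matchings that cross each hyperplane rarely attain the corresponding variance \citep{CW1989,Alexander1990}. These rates do not distinguish matching from the best design. A distinction appears once the dependence on $d$ is computed.

We answer the first question for the class of \emph{safe} designs, those that never do worse than coin tossing with the same estimator. For an incidence outcome, these turn out to be exactly the designs that share their covariance matrix with a mixture of PM designs. The proof is short. It rests on the observation that the odd-set inequalities of \citet{Edmonds1965} are variance inequalities that every design obeys. We have not found this connection in the literature on experiments or on survey sampling. We answer the second question in two ways. For arbitrary fixed covariates we identify the best safe design. For Gaussian covariates with $\sqrt{\log N}\ll d\le N^{o(1)}$ we find the minimax risk over monotone single-index responses, with its constant, both among safe designs and among all designs.

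Section~\ref{sec:model} defines the model and the designs, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Supplementary Material.

\section{The Model and the Designs}\label{sec:model}

Given the assignment, the responses $Y_i$ are independent Bernoulli variables with mean $p_{T,i}$ if $w_i=+1$ and $p_{C,i}$ if $w_i=-1$. The target and its estimator are
\[
\tau:=\frac1N\sum_{i=1}^N(p_{T,i}-p_{C,i}),\qquad \hat\tau:=\frac1n\W^\top\bv{Y}.
\]
A design is the law of a random $\W\in\{-1,+1\}^N$ with (A1) $\W^\top\one=0$ and (A2) $\E\W=\bv{0}$. It need not be uniform on its support. Put $\bSigma:=\E\W\W^\top$ and $\vv:=\p_T+\p_C\in[0,2]^N$. The estimator is unbiased, and \citet{KKA} derive
\begin{equation}\label{eq:mse}
N^2\,\mathrm{MSE}[\hat\tau]=Q_{\W}(\vv)+2\p_T^\top(\one-\p_T)+2\p_C^\top(\one-\p_C),
\qquad Q_{\W}(\vv):=\vv^\top\bSigma\vv .
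\end{equation}
We call $Q_{\W}$ the \emph{excess error}. It is the only term that the design controls, and our minimax statements refer to it.

Equation~\ref{eq:mse} requires only (A2). It therefore holds with $\bSigma=\bv{I}$ for the \emph{Bernoulli trial}, in which the $W_i$ are independent fair signs and $\hat\tau$ is the Horvitz--Thompson estimator. A design is \emph{safe} if its MSE is at most that of the Bernoulli trial for all $\p_T,\p_C\in[0,1]^N$.

A \emph{matching} $\M$ is a partition of the subjects into $n$ pairs. A \emph{randomized PM design} (RPM) draws $\M$ from some distribution and then splits the pairs by independent fair coins. Under such a design, for $i\ne j$,
\begin{equation}\label{eq:rpm}
\Sigma_{ij}=-\Prob(\{i,j\}\in\M),\qquad Q_{\W}(\vv)=\E\sum_{\{i,j\}\in\M}(v_i-v_j)^2 .
\end{equation}
PM is the case of a fixed matching. BCRD is the case of a uniform matching, and a block design uses a uniform matching within each block.

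With several covariates we consider the \emph{monotone single-index} responses
\begin{equation}\label{eq:index}
v_i=g(\bbeta^\top\x_i),\qquad \bbeta\in\R^d,\quad g:\R\to[0,2]\ \text{nondecreasing},
\end{equation}
where $g$ and $\bbeta$ are both unknown. This covers every model $p_i=\phi(\beta_0+\bbeta^\top\x_i+\beta_Tw_i)$ with a nondecreasing link $\phi$, including the logistic and probit models.

\section{Theoretical Results}\label{sec:results}

Our first main result is proved in Section~\ref{app:char} of the Supplementary Material.

\begin{theorem}[Safe designs are exactly those with the covariance of an RPM design]\label{thm:char}
For any $N=2n$ and any design satisfying (A1) and (A2), the following are equivalent.
\begin{enumerate}[(a)]
\item The design is safe.
\item $\Sigma_{ij}\le0$ for all $i\ne j$.
\item Links never increase the excess error: $Q_{\W}(\phi(\bv\eta))\le Q_{\W}(\bv\eta)$ for every $\bv\eta\in\R^N$ and every nondecreasing $1$-Lipschitz $\phi:\R\to[0,1]$, applied entrywise.
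\item The event count gives a conservative variance estimate: $\mathrm{MSE}[\hat\tau]\le \E[\sum_iY_i]/n^2$ for all $\p_T,\p_C$.
\item Some RPM design has covariance matrix $\bSigma$, and hence the same MSE for all $\p_T,\p_C$.
\end{enumerate}
In (e), at most $\binom N2+1$ matchings are needed. For rational $\bSigma$, they and their probabilities can be found in polynomial time.
\end{theorem}

Condition (b) is the classical condition of \citet{Sen1953} and \citet{YG1953} in survey sampling. The equivalence of (b) and (c) is the finite-dimensional criterion of \citet{BD1958}. The substance of the theorem is the passage to (e).

Unlike the mixture lemma of \citet{Bai2022}, this passage assumes no strata. It applies, for example, to every negatively associated design, and to every determinantal design whose kernel is a projection with diagonal $1/2$. Such a design need not be a mixture of PM designs \emph{in law}: every mixture is invariant under $\w\mapsto-\w$, and a safe design need not be. The replacement in (e) can only add guarantees.

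\begin{remark}[An RPM design is safe for every convex loss]\label{rem:convex}
For every convex function $L$ and all $\p_T,\p_C$, the value of $\E L(\hat\tau-\tau)$ under an RPM design is at most its value under the Bernoulli trial.
\end{remark}

Theorem~\ref{thm:char} turns optimization over all safe designs into a matching problem. The following consequences are proved in Section~\ref{app:opt}.

\begin{theorem}[Matching is optimal among safe designs, for any fixed covariates]\label{thm:opt}
Each of the following holds with the minimum taken over all safe designs.
\begin{enumerate}[(a)]
\item PM on $\{1,2\},\{3,4\},\ldots$ minimizes $Q_{\W}(\vv)$ for all $v_1\le\dots\le v_N$ simultaneously.
\item For any prior on $\vv$, the mean $\E Q_{\W}(\vv)$ is minimized by PM on a matching of least total cost, where the pair $\{i,j\}$ costs $\E(v_i-v_j)^2$.
\item Let the sample covariance $\bv S$ of the covariates be invertible. Give $\bbeta$ a prior with $\E\bbeta\bbeta^\top=\sigma^2\bv S^{-1}$ and $\max_i|\bbeta^\top\x_i|\le1$ almost surely. Then PM on a matching of least total squared Mahalanobis distance minimizes the supremum of $\E Q_{\W}(\vv)$ over the $1$-Lipschitz $g$ in Equation~\ref{eq:index}.
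\item For any nonempty $\mathcal V\subseteq[0,2]^N$, an RPM design attains
\[
\min_{\W\ \mathrm{safe}}\ \sup_{\vv\in\mathcal V}Q_{\W}(\vv)
=\sup_{\mu}\ \min_{\M}\sum_{\{i,j\}\in\M}\E_\mu(v_i-v_j)^2 ,
\]
where $\mu$ ranges over finitely supported priors on $\mathcal V$. For the class in Equation~\ref{eq:index}, with rational covariates and fixed $d$, this design can be computed in polynomial time.
\end{enumerate}
\end{theorem}

Part (a) extends the optimality theorems of \citet{KKA} and \citet{Bai2022} from block designs to all safe designs. Part (c) is a finite-sample justification of the Mahalanobis matching that \citet{KKA} recommend for $d>1$.

The next theorem, proved in Section~\ref{app:stable}, covers designs that are not safe.

\begin{theorem}[The advantage over matching is bounded by the total positive correlation]\label{thm:stable}
For any design $\W$ satisfying (A1) and (A2), let $P:=\sum_{i<j}\max(\Sigma_{ij},0)$. There is a single RPM design $\W'$ such that
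\[
Q_{\W'}(\vv)\le Q_{\W}(\vv)+6P\qquad\text{for all }\vv\in[0,2]^N .
\]
\end{theorem}

So a design with $P=o(N)$ cannot improve on matching at the leading order $1/N$ of the MSE. We now ask how much is gained when positive correlations are unrestricted. With one covariate nothing is gained in the minimax sense, by \citet{KKA}. Section~\ref{app:plane} shows that this already fails with two.

\begin{remark}[With two fixed covariates, safety can cost a factor of order $\sqrt N$]\label{rem:plane}
Let $N=s^2$ with $s$ divisible by $4$, and let the covariates be $(4^a,4^b)$ for $1\le a,b\le s$. Over the responses of Equation~\ref{eq:index}, every safe design has worst-case excess error at least $\sqrt N$. Some design has worst-case excess error at most $324$.
\end{remark}

These covariates are contrived, so we turn to typical ones. Let $\x_1,\ldots,\x_N$ be independent $\mathcal N(\bv0,\bv I_d)$ vectors. Any known nonsingular covariance reduces to this case by whitening. A \emph{rule} measurably assigns a design to each covariate matrix, and it is safe if all of its designs are. Its \emph{risk} is
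\[
\sup_{g,\bbeta}\ \frac1N\,\E\, Q_{\W}(\vv),
\]
where $\vv$ follows Equation~\ref{eq:index} and the expectation is over the covariates. BCRD has risk exactly $1$, because it has $\E Q_{\W}(\vv)=N\,\mathrm{Var}(v_1)$. Let $\Rs$ and $\Ra$ be the infimum of the risk over safe rules and over all rules. Our second main result is proved in Sections~\ref{app:safe}--\ref{app:all}.

\begin{theorem}[Exact minimax risks with many Gaussian covariates]\label{thm:sharp}
Let $N\to\infty$ and $d^2/\log N\to\infty$. Let $k$ be the largest integer with $\binom{d+k}{k}\le N$.
\begin{enumerate}[(a)]
\item We have
\[
\Rs=(1+o(1))\,\frac2\pi\arcsin\big(N^{-1/d}\big).
\]
\item If also $\log d=o(\log N)$, then
\[
\Ra=(1+o(1))\Big(\frac2\pi\Big)^{3/2}\frac1{\sqrt{k+k^2/d}} .
\]
This is attained by the Gram--Schmidt walk on $o(N)$ polynomial features, followed by a correction of the arm sizes.
\item If instead $d\ge N^{c}$ for a fixed $c>0$, then $\liminf\Ra>0$.
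\end{enumerate}
\end{theorem}

The formulas simplify in three ranges. In the first, Stirling's formula gives $k\sim dN^{1/d}/e$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Number of covariates & $\Rs$ & $\Ra$\\
\hline
$\sqrt{\log N}\ll d\ll\log N$ & $\sim(2/\pi)N^{-1/d}$ & $\sim(2/\pi)^{3/2}\,e\,N^{-1/d}/\sqrt d$\\
$d\sim c\log N$ & $\to(2/\pi)\arcsin e^{-1/c}$ & of order $(\log N)^{-1/2}$\\
$\log N\ll d\le N^{o(1)}$ & $\to1$ & $\sim(2/\pi)^{3/2}k^{-1/2}\to0$\\
\hline
\end{tabular}
\end{center}
In the first range, the best matching has the right power of $N$ but loses the factor $\sqrt{\pi d/2}/e$. In the last, no safe design improves on BCRD to first order in the worst case. Yet one unrestricted design attains, to first order and for every link and every direction, the MSE that would be possible if $\vv$ were known.

\section{Discussion}\label{sec:discussion}

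Theorem~\ref{thm:char} explains the special place of PM for an incidence outcome. Event probabilities are nonnegative, so a design that never loses to coin tossing cannot correlate any two assignments positively. Parity then forces its covariance to be that of a random matching. An experimenter who wants this guarantee gives up nothing in MSE by considering only which pairs to form, and Theorem~\ref{thm:opt} says how to form them. In particular, since BCRD is itself an RPM design, the design of Theorem~\ref{thm:opt}(d) never has a larger worst-case excess error than BCRD.

Theorem~\ref{thm:sharp} shows that the guarantee is expensive with many Gaussian covariates, and that no choice of distance, caliper or blocks removes the expense. What is costly is \emph{exact} safety. Before its arm sizes are corrected, the design of Theorem~\ref{thm:sharp}(b) has covariance at most $(1+o(1))\bv I$.

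The results have several limits. Safety is measured against the Horvitz--Thompson estimator under coin tossing, and it does not imply dominance over BCRD. The parity argument uses equal allocation. Theorem~\ref{thm:sharp} is asymptotic, its response function is fixed before the covariates are drawn, and it does not cover $d=O(\sqrt{\log N})$. Its lower bound in (a) applies to Mahalanobis matching, but we attain the constant with a caliper matching and do not claim that Mahalanobis matching attains it. The size of the gap at practical $N$ and $d$, and its form for other covariate distributions, remain open.

\pagebreak
\appendix
\begin{center}\LARGE Supplementary Material\end{center}

\section{Proofs}

\subsection{Safe Designs Have the Covariance of an RPM Design}\label{app:char}

Fix a design and put $m_{ij}:=-\Sigma_{ij}$ for $i\ne j$. We regard these numbers as weights on the edges of the complete graph on the subjects. We have $\Sigma_{ii}=1$, and $\bSigma\one=\bv0$ by (A1). Hence
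\begin{equation}\label{eq:lap}
\sum_{j\ne i}m_{ij}=1\quad\text{for all }i,\qquad Q_{\W}(\vv)=\sum_{i<j}m_{ij}(v_i-v_j)^2\quad\text{for all }\vv\in\R^N .
\end{equation}
Take $\vv=\one_A$, the indicator of a set $A$. A sum of an odd number of signs is a nonzero integer, so
\begin{equation}\label{eq:odd}
\sum_{i\in A,\ j\notin A}m_{ij}=\E\Big(\sum_{i\in A}W_i\Big)^2\ge1\qquad\text{whenever }|A|\text{ is odd}.
\end{equation}

\emph{(b) $\Leftrightarrow$ (e).} The theorem of \citet{Edmonds1965} states that a vector of edge weights is a convex combination of indicators of perfect matchings if and only if three conditions hold: the weights are nonnegative, the weights at each vertex sum to one, and the weights leaving each odd set sum to at least one. Under (b), Equations~\ref{eq:lap} and \ref{eq:odd} give all three. So there is a random matching with $\Prob(\{i,j\}\in\M)=m_{ij}$, and Equation~\ref{eq:rpm} gives (e). Equation~\ref{eq:rpm} also gives the converse.

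The bound on the number of matchings is Carath\'eodory's theorem. Edmonds' inequalities can be separated in polynomial time \citep{PR1982}, so the decomposition can be found in polynomial time \citep[Section 6.5]{GLS}.

\emph{(a) $\Leftrightarrow$ (b).} By Equation~\ref{eq:mse}, safety means that
\[
Q_{\W}(\vv)-\|\vv\|^2=2\sum_{i<j}\Sigma_{ij}v_iv_j\le0\qquad\text{for all }\vv\in[0,2]^N .
\]
This follows from (b). Taking $\vv=\one_{\{i,j\}}$ shows that it implies (b).

\emph{(a) $\Leftrightarrow$ (d).} Since $\E\sum_iY_i=\one^\top\vv/2$, Equation~\ref{eq:mse} gives
\[
N^2\Big(\mathrm{MSE}[\hat\tau]-\frac1{n^2}\E\sum_iY_i\Big)=Q_{\W}(\vv)-\|\vv\|^2-\|\p_T-\p_C\|^2 .
\]
So (a) implies (d). The choice $\p_T=\p_C=\vv/2$ gives the converse.

\emph{(b) $\Leftrightarrow$ (c).} Under (b), applying $\phi$ does not increase any term of the sum in Equation~\ref{eq:lap}. Conversely, let $\phi$ be truncation to $[0,1]$ and let $\bv\eta=\one_{\{i\}}-\epsilon\one_{\{j\}}$ with $\epsilon>0$. Then (c) reads $1\le1-2\epsilon\Sigma_{ij}+\epsilon^2$, and letting $\epsilon\to0$ gives (b).~~$\blacksquare$

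\medskip
To prove Remark~\ref{rem:convex}, draw potential responses $Y_{T,i},Y_{C,i}$ independently of the design. Condition on them and on $\M$. Then $n\hat\tau$ is a constant plus $\sum_iW_ic_i$, where $c_i=(Y_{T,i}+Y_{C,i})/2\ge0$. Under PM, the pair $\{i,j\}$ contributes a fair sign times $|c_i-c_j|$. Under the Bernoulli trial it contributes a fair sign times an independent magnitude, equal to $|c_i-c_j|$ or to $c_i+c_j\ge|c_i-c_j|$. In both cases the pairs are independent. For convex $L$, the function $c\mapsto L(z+c)+L(z-c)$ is nondecreasing on $[0,\infty)$. So replacing the PM contributions by the Bernoulli contributions, one pair at a time, never lowers the expected loss.~~$\blacksquare$

\subsection{Matching is Optimal Among Safe Designs}\label{app:opt}

(a) Let $\delta_a:=v_{a+1}-v_a\ge0$. For $i<j$ we have $(v_j-v_i)^2\ge\sum_{i\le a<j}\delta_a^2$. Since $m_{ij}\ge0$, Equations~\ref{eq:lap} and \ref{eq:odd} give
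\[
Q_{\W}(\vv)\ge\sum_a\delta_a^2\sum_{i\le a<j}m_{ij}\ge\sum_{a\text{ odd}}\delta_a^2 .
\]
The right side is the excess error of PM on consecutive pairs.

(b) By Theorem~\ref{thm:char} and Equation~\ref{eq:rpm}, $\E Q_{\W}(\vv)$ is an average of total costs of matchings.

(c) For a safe design and a $1$-Lipschitz $g$, Equation~\ref{eq:lap} gives
\[
\E Q_{\W}(\vv)\le\sigma^2\sum_{i<j}m_{ij}(\x_i-\x_j)^\top\bv S^{-1}(\x_i-\x_j).
\]
Equality holds when $g(z)=1+z$ on $[-1,1]$. So the right side is the supremum over $g$, and it is minimized as in (b).

(d) By Theorem~\ref{thm:char}, the experimenter chooses a mixture of finitely many matchings, and the payoff is linear in the mixture. The identity, with attainment of the minimum, is then the minimax theorem.

Every $\vv$ in Equation~\ref{eq:index} is a convex combination of vectors $2\cdot\one_A$ with $A=\{i:\bbeta^\top\x_i>t\}$, and these vectors belong to the class. As $Q_{\W}$ is convex, its supremum is attained at such a \emph{threshold set}. For fixed $d$ there are polynomially many threshold sets. They can be listed in polynomial time from the arrangement of the $N$ hyperplanes $\{(\bbeta,t):\bbeta^\top\x_i=t\}$. It remains to minimize $z$ over $(m_{ij})$ in Edmonds' polytope, subject to $4\sum_{i\in A,j\notin A}m_{ij}\le z$ for every threshold set. Programs of this kind appear as relaxations in \citet{FLM2008}; here the program is exact. It has a polynomial-time separation oracle, so it can be solved in polynomial time \citep{GLS}. Its solution is decomposed as in Theorem~\ref{thm:char}.~~$\blacksquare$

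\subsection{Positive Correlation Bounds the Advantage Over Matching}\label{app:stable}

Let $m^+_{ij}:=\max(m_{ij},0)$. Equations~\ref{eq:lap} and \ref{eq:odd} hold for every design. So $m^+$ has weight at least one leaving every odd set, and for $\vv\in[0,2]^N$,
\[
\sum_{i<j}m^+_{ij}=n+P,\qquad\sum_{i<j}m^+_{ij}(v_i-v_j)^2\le Q_{\W}(\vv)+4P .
\]
We use the theorem of \citet{EJ1973} on $T$-joins, with $T$ the whole vertex set. It states that a nonnegative vector with weight at least one leaving every odd set dominates a convex combination of indicators of edge sets in which all degrees are odd. Thus there is a random such edge set $J$ with $\Prob(\{i,j\}\in J)\le m^+_{ij}$.

Every such $J$ contains $n$ edge-disjoint paths whose endpoints form a matching $\M$ \citep[Chapter 29]{Schrijver}. Let $\W'$ be the RPM design based on this $\M$, which does not depend on $\vv$. Consider one of the paths, from $i$ to $j$, with $\ell$ edges along which $\vv$ has increments $\delta_1,\ldots,\delta_\ell$. By Cauchy--Schwarz,
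\[
(v_i-v_j)^2-\sum_a\delta_a^2\le(1-1/\ell)(v_i-v_j)^2\le2(\ell-1).
\]
The numbers $\ell-1$ sum over the paths to at most $|J|-n$, whose mean is at most $P$. Summing over the paths and taking expectations gives $Q_{\W'}(\vv)\le Q_{\W}(\vv)+4P+2P$.~~$\blacksquare$

\subsection{Safety Can Be Costly with Two Covariates}\label{app:plane}

The covariates form a stretched grid, a device used for other purposes by \citet{BMN2011}. Any two subjects are separated by one of the $2(s-1)$ nontrivial axis-parallel threshold sets $A$. For a safe design, the values $Q_{\W}(2\cdot\one_A)$ for these sets therefore sum to at least $4\sum_{i<j}m_{ij}=2s^2$. One of them exceeds $s$.

Now let $w_{ab}:=(-1)^{a+\lfloor b/2\rfloor}$ and let $\W=\pm\w$ with a fair sign. By Section~\ref{app:opt}, it suffices to show that $|\w^\top\one_A|\le9$ for $A=\{(a,b):\beta_14^a+\beta_24^b>t\}$. For each $b$, the row $(w_{ab})_a$ sums to zero, which settles the case $\beta_1=0$.

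Otherwise put $y(b):=(t-\beta_24^b)/\beta_1=c_0+c_14^b$. Either $A$ or its complement is $\{(a,b):a\le p(b)\}$, where $p(b)$ counts the $a\in\{1,\ldots,s\}$ with $4^a<y(b)$, or with $4^a\le y(b)$, according to the sign of $\beta_1$. Since $\sum_b(-1)^{\lfloor b/2\rfloor}=0$,
\[
|\w^\top\one_A|=\frac12\Big|\sum_{b=1}^s(-1)^{\lfloor b/2\rfloor+p(b)}\Big| .
\]
Divide the values of $b$ into three ranges.
\begin{itemize}
\item Where $|c_1|4^b\le|c_0|/2$, the function $y$ is monotone and lies between $c_0/2$ and $3c_0/2$. So $p$ is monotone and takes at most two values.
\item At most one $b$ has $|c_0|/2<|c_1|4^b<2|c_0|$.
\item For the remaining $b$, the function $4^{-b}y(b)$ is monotone and lies between $c_1/2$ and $3c_1/2$. If $c_1<0$ then $p=0$. If $c_1>0$ then $p(b)$ is the truncation to $[0,s]$ of $b+r(b)$, where $r$ is a monotone integer function with at most two values.
\end{itemize}
So $\{1,\ldots,s\}$ splits into at most $2+1+6=9$ intervals, on each of which $p(b)$ or $p(b)-b$ is constant. The sequences $(-1)^{\lfloor b/2\rfloor}$ and $(-1)^{\lfloor b/2\rfloor+b}$ have all interval sums at most $2$ in absolute value. The bound follows.~~$\blacksquare$

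\subsection{The Minimax Risk of Safe Designs}\label{app:safe}

We prove Theorem~\ref{thm:sharp}(a). Up to a null set, $g$ is a mixture of the constants $0$ and $2$ and the functions $2\cdot1\{z>t\}$. By convexity, the risk of any rule is thus the supremum over $v_i=2\cdot1\{\bbeta^\top\x_i>t\}$ with $\|\bbeta\|=1$. We use this reduction from here on.

Let $\uu_i:=\x_i/\|\x_i\|$, let $\theta_{ij}$ be the angle between $\uu_i$ and $\uu_j$, and let $\theta_0:=\arcsin N^{-1/d}$. The angle $\theta_{12}$ has density proportional to $\sin^{d-2}$ on $[0,\pi]$, also conditionally on $\uu_1$. Since $\int_0^\theta\sin^{d-2}\ge\sin^{d-1}\theta/(d-1)$, we have for $\theta\le\pi/2$
\begin{equation}\label{eq:cap}
\frac{\sin^{d-1}\theta}{\pi d}\le\Prob(\theta_{12}\le\theta)\le d\sin^{d-2}\theta .
\end{equation}
Fix $\epsilon\in(0,1)$. There is $c>0$ with $\sin((1-\epsilon)\theta)\le e^{-c}\sin\theta$ on $[0,\pi/2]$. The hypothesis $d^2/\log N\to\infty$ implies that $N^{1/d}$, $1/\theta_0$ and $\log N$ are all at most $e^{o(d)}$.

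\emph{Lower bound.} Take $t=0$ and $\bbeta$ uniform on the sphere, so that $\E_{\bbeta}(v_i-v_j)^2=4\theta_{ij}/\pi$. For a safe design, Equation~\ref{eq:lap} gives
\[
\E_{\bbeta}Q_{\W}(\vv)\ge\frac2\pi\sum_i\min_{j\ne i}\theta_{ij}.
\]
By Equation~\ref{eq:cap} and a union bound,
\[
\Prob\Big(\min_{j\ne1}\theta_{1j}\le(1-\epsilon)\theta_0\Big)\le dN^{2/d}e^{-c(d-2)}\to0 .
\]
Hence $\Rs\ge(1-\epsilon-o(1))\,2\theta_0/\pi$.

\emph{Upper bound.} Let $\theta:=\theta_0/(1-\epsilon)$. If $\theta\ge\pi/2$, use BCRD, whose risk is $1\le2\theta/\pi$. Otherwise divide the range of $\|\x\|$ into $G:=\lceil d/\theta_0\rceil=e^{o(d)}$ intervals of equal probability. Join $i$ and $j$ by an edge if their norms lie in the same interval and $\theta_{ij}\le\theta$. Each degree is binomial, and by Equation~\ref{eq:cap} its mean is
\[
\mu=(N-1)\Prob(\theta_{12}\le\theta)/G\ge e^{cd-o(d)} .
\]
By Chernoff's bound, all degrees lie within $\mu(1\pm1/G)$ except with probability $2Ne^{-\mu/(3G^2)}$. Eventually this probability is at most $1/G$, and $\mu\ge G$.

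By Vizing's theorem, the edges of a graph with maximum degree $\Delta$ can be divided into $\Delta+1$ sets of disjoint edges. On the above event, the largest of these sets covers a fraction at least $(1-1/G)/(1+2/G)\ge1-3/G$ of the subjects. Choose a largest set of disjoint edges, as a function of the graph alone. Pair the remaining subjects in order of index, and use PM. The expected number of pairs that are not edges is at most $2N/G$.

This rule is invariant under rotations of the covariates. So for each $t$ we may compute its expected excess error with $\bbeta$ uniform on the sphere. For an edge $\{i,j\}$, put $\bv y:=\|\x_i\|\uu_j$ and consider two steps.

First, the threshold separates $\x_i$ from $\bv y$ with probability at most $\theta_{ij}/\pi$. Indeed, given the length of the projection of $\bbeta$ on their plane, its direction is uniform, and the two threshold events are congruent arcs offset by $\theta_{ij}$.

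Second, the threshold separates $\bv y$ from $\x_j$ with probability $|F(\|\x_i\|)-F(\|\x_j\|)|$, where $F(r):=\Prob(r\beta_1>t)$. The function $F$ is monotone, so its oscillations over the $G$ intervals sum to at most one. Each interval holds $N/G$ subjects on average. These terms therefore have expected total at most $N/G$.

A separated pair contributes $4$ to the excess error, so the risk is at most
\[
\frac4N\Big(\frac{n\theta}\pi+\frac NG+\frac{2N}G\Big)=\frac{2\theta_0}{\pi(1-\epsilon)}+o(\theta_0).
\]
Letting $\epsilon\to0$ completes the proof.~~$\blacksquare$

\subsection{Three Lemmas for Unrestricted Designs}\label{app:lemmas}

The idea is that a design can balance the spherical harmonics of degree slightly below $k$, and can do nothing about those of degree slightly above $k$. \citet{GMMM} found a barrier of this kind for kernel regression at a fixed degree. We need it for the best choice of signs, and for degrees that grow at any rate relative to $d$.

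We use standard facts on spherical harmonics \citep[Chapter 1]{DaiXu}. Put $B_\ell:=\binom{d+\ell}{\ell}$. The harmonics of degree $\ell$ have dimension $D_\ell=\binom{d+\ell-2}{\ell}+\binom{d+\ell-3}{\ell-1}$. This is nondecreasing in $\ell$ and satisfies
\begin{equation}\label{eq:dim}
\frac{B_\ell}{(\ell+1)^2}\le D_\ell\le\sum_{j\le\ell}D_j\le B_\ell .
\end{equation}

\begin{lemma}\label{lem:count}
Under the hypotheses of Theorem~\ref{thm:sharp}(b), $k\to\infty$. Fix $\epsilon\in(0,1)$, and put $\ell_-:=\lfloor(1-\epsilon)k\rfloor$ and $\ell_+:=\lceil(1+\epsilon)k\rceil+1$. Then $N/B_{\ell_-}$ and $B_{\ell_+}/N$ eventually exceed every fixed power of $k$.
\end{lemma}

\begin{proof}
From $N<B_{k+1}\le(d+1)^{k+1}$ we get $k\to\infty$. From $(k/d)^d\le B_k\le N$ we get $\log k\le\log d+(\log N)/d=o(d)$. Thus $\log k=o(\min(k,d))$. For $j<3k$ we have $B_{j+1}/B_j\ge1+d/(3k)$. Since $B_k\le N<B_{k+1}$, both ratios are at least
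\[
\Big(1+\frac d{3k}\Big)^{\epsilon k}\ge(4/3)^{\epsilon\min(k,d)} .\qedhere
\]
\end{proof}

Norms of functions are now taken in $L^2$ of the standard Gaussian measure on $\R^d$, and $x_1,\ldots,x_d$ denote the coordinates of a point $\x$. The operator
\[
\Lambda:=-\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2
\]
is the spherical Laplacian. It has eigenvalue $j(j+d-2)$ on products of a radial function and a harmonic of degree $j$. Let $\Pi_\ell$ be the orthogonal projection on the sum of these eigenspaces for $j\le\ell$. Define
\[
K_\ell:=\frac{\ell(\ell+d-2)}{d-1},\qquad\mathcal F_\ell:=\Pi_\ell\{\text{polynomials of degree at most }K_\ell\}.
\]
Note that $\ell\le K_\ell\le\ell^2$. The space $\mathcal F_\ell$ is spanned by the products of $\|\x\|^{2i}$ and a homogeneous harmonic polynomial of degree $j\le\ell$, with $2i+j\le K_\ell$. So it is rotation invariant, contains the constants, and has dimension at most $(\ell^2+1)B_\ell$. Finally, let $f_t(\x):=2\cdot1\{x_1>t\}$ and $\kappa:=(2/\pi)^{3/2}$.

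\begin{lemma}\label{lem:tail}
As $d\to\infty$ and $\ell\to\infty$, at any relative rate,
\[
\sup_t\,\mathrm{dist}(f_t,\mathcal F_\ell)^2\le\frac{\kappa+o(1)}{\sqrt{K_\ell}},\qquad
\|f_0-\Pi_\ell f_0\|^2\ge\frac{\kappa-o(1)}{\sqrt{K_\ell}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the Hermite tail.} Let $h_q$ be the orthonormal Hermite polynomials and $\gamma$ the standard normal density. Then $f_t=\sum_qa_qh_q(x_1)$, with $a_q=2\gamma(t)h_{q-1}(t)/\sqrt q$ for $q\ge1$. Mehler's formula gives, for $0\le\rho<1$,
\begin{equation}\label{eq:mehler}
\sum_{q\ge1}qa_q^2\rho^{q-1}=\frac{2e^{-t^2/(1+\rho)}}{\pi\sqrt{1-\rho^2}} .
\end{equation}
Taking $\rho=e^{-1/y}$ shows that, for an absolute constant $C$,
\begin{equation}\label{eq:head}
\sum_{q\le y}qa_q^2\le C\sqrt y\qquad\text{for all }t\text{ and all }y\ge1 .
\end{equation}
Let $T_t(y):=\sum_{q>y}a_q^2$. We claim that as $y\to\infty$,
\begin{equation}\label{eq:hermite}
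\sup_t\sqrt y\,T_t(y)\to\kappa\qquad\text{and}\qquad\sqrt y\,T_0(y)\to\kappa .
\end{equation}

Consider any sequence with $y\to\infty$ and $t\to t_*\in[-\infty,\infty]$, and put $\omega:=e^{-t_*^2/2}\in[0,1]$. Let $\nu$ be the measure with mass $qa_q^2/\sqrt y$ at each point $q/y$. By Equation~\ref{eq:mehler} with $\rho=e^{-s/y}$, its Laplace transform at $s>0$ tends to $\sqrt2\,\omega/(\pi\sqrt s)$. This is the transform of $\frac12\kappa\omega z^{-1/2}dz$. By the continuity theorem \citep[Section XIII.1]{Feller}, $\nu[0,z]\to\kappa\omega\sqrt z$ for each $z>0$.

Equation~\ref{eq:head} gives $\nu[0,z]\le C\sqrt z$ for $z\ge1$. So $\int_{z>Z}z^{-1}d\nu=O(Z^{-1/2})$ uniformly, and
\[
\sqrt y\,T_t(y)=\int_{z>1}z^{-1}d\nu\to\frac{\kappa\omega}2\int_1^\infty z^{-3/2}dz=\kappa\omega .
\]
Every sequence of thresholds has a subsequence converging in $[-\infty,\infty]$. This proves Equation~\ref{eq:hermite}.

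\emph{Step 2: the Hermite degree nearly determines the harmonic degree.} Put $V:=x_2^2+\dots+x_d^2$. For a function $h$ of $x_1$ alone, direct differentiation gives $\Lambda h=(d-1)x_1h'-Vh''$. The Hermite equation $x_1h_q'-h_q''=qh_q$ then gives
\[
\Big(\frac\Lambda{d-1}-q\Big)h_q=\Big(1-\frac V{d-1}\Big)h_q'' .
\]
Here $V$ is a $\chi^2_{d-1}$ variable independent of $x_1$, and $\|h_q''\|^2=q(q-1)$. So the squared norm of this function is $2q(q-1)/(d-1)$.

Write $K:=K_\ell$ and $b_q:=\|h_q-\Pi_\ell h_q\|^2\in[0,1]$. The map $\Pi_\ell$ is the spectral projection of $\Lambda/(d-1)$ on $[0,K]$. For $\eta\in(0,1]$, Chebyshev's inequality for the spectral measure of $h_q$ gives
\begin{equation}\label{eq:cheb}
b_q\le\frac{2q^2}{(d-1)\eta^2K^2}\ \ \text{if }q\le(1-\eta)K,\qquad
b_q\ge1-\frac8{(d-1)\eta^2}\ \ \text{if }q\ge(1+\eta)K .
\end{equation}

\emph{Step 3: conclusion.} The span of the multivariate Hermite polynomials of total degree $q$ is finite-dimensional and rotation invariant. It is therefore preserved by $\Lambda$, and hence by $\Pi_\ell$. These spans are mutually orthogonal. Approximate $f_t$ by $\Pi_\ell\sum_{q\le K}a_qh_q\in\mathcal F_\ell$. Equations~\ref{eq:head} and \ref{eq:cheb} give
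\[
\mathrm{dist}(f_t,\mathcal F_\ell)^2\le\sum_{q\le K}a_q^2b_q+T_t(K)\le T_t((1-\eta)K)+\frac{2C}{(d-1)\eta^2\sqrt K} .
\]
In the same way,
\begin{equation}\label{eq:lowtail}
\|f_0-\Pi_\ell f_0\|^2=\sum_qa_q^2b_q\ge\Big(1-\frac8{(d-1)\eta^2}\Big)T_0((1+\eta)K).
\end{equation}
Apply Equation~\ref{eq:hermite} with $\eta<1$ fixed, and then let $\eta\to0$.
\end{proof}

The last lemma says that signs cannot produce cancellation among independent vectors that are spread over many more than $N$ directions.

\begin{lemma}\label{lem:signs}
Let $\psi_1,\ldots,\psi_N$ be independent, identically distributed unit vectors in a separable Hilbert space, with $\E\langle\psi_1,a\rangle^2\le\lambda\|a\|^2$ for all $a$. If $r:=\sqrt{N\lambda}\le1/4$, then
\[
\E\min_{\w\in\{-1,+1\}^N}\Big\|\sum_iw_i\psi_i\Big\|^2\ge N(1-24r).
\]
\end{lemma}

\begin{proof}
Let $\Delta:=\max_{\w}|\sum_{i\ne j}w_iw_j\langle\psi_i,\psi_j\rangle|$. Every squared norm in the statement lies within $\Delta$ of $N$, so it suffices to bound $\E\Delta$. For a set $I$ of subjects, write $S_{\w}:=\sum_{i\in I}w_i\psi_i$. A uniformly random $I$ contains $i$ and omits $j$ with probability $1/4$. Hence
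\[
\E\Delta\le4\max_I\ \E\max_{\w}\sum_{j\notin I}|\langle S_{\w},\psi_j\rangle| .
\]

Fix $I$ and condition on $(\psi_i)_{i\in I}$. Each summand has conditional mean at most $\sqrt\lambda\,\|S_{\w}\|$. Averaging over the signs outside $I$ shows that $\|S_{\w}\|^2\le N+\Delta$. So the conditional means contribute at most $N\sqrt{\lambda(N+\E\Delta)}$ in expectation.

For the centered sum we use symmetrization and then the contraction principle for the function $|\cdot|$ \citep[Chapters 4 and 6]{LT}. With independent fair signs $\varepsilon_j$, its expected maximum is at most
\[
2\,\E\max_{\w}\Big\langle S_{\w},\sum_{j\notin I}\varepsilon_j\psi_j\Big\rangle
=2\sum_{i\in I}\E\Big|\Big\langle\psi_i,\sum_{j\notin I}\varepsilon_j\psi_j\Big\rangle\Big|\le2N\sqrt{N\lambda}.
\]
Thus $z:=\E\Delta/N$ is finite and satisfies $z\le4r\sqrt{1+z}+8r\le12r+2rz$. Since $r\le1/4$, we get $z\le24r$.
\end{proof}

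\subsection{The Minimax Risk of All Designs}\label{app:all}

\emph{A lower bound for every rule.} Take $t=0$ and $\bbeta$ uniform on the sphere. Let $(H_{js})_{s\le D_j}$ be a basis of the harmonics of degree $j$, orthonormal for the uniform probability measure. The function $f_0$ depends only on the direction of $\x$. Let $\alpha_j$ be the squared norm of its component of degree $j$. By the Funk--Hecke formula, the coefficient of $H_{js}(\bbeta)$ in $2\cdot1\{\bbeta^\top\uu>0\}$ is $\pm\sqrt{\alpha_j/D_j}\,H_{js}(\uu)$, with a sign that depends only on $j$.

Fix $\ell$, and define
\[
T:=\sum_{j>\ell}\alpha_j=\|f_0-\Pi_\ell f_0\|^2,\qquad
\psi_i:=\Big(\sqrt{\alpha_j/(TD_j)}\,H_{js}(\uu_i)\Big)_{j>\ell,\ s\le D_j}.
\]
Since $\sum_sH_{js}^2\equiv D_j$, each $\psi_i$ is a unit vector. Its second moment operator is diagonal, with entries $\alpha_j/(TD_j)\le1/D_\ell$. Bessel's inequality in $\bbeta$ gives, for every $\w$,
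\[
\E_{\bbeta}(\w^\top\vv)^2\ge T\,\Big\|\sum_iw_i\psi_i\Big\|^2 .
\]
The assignment is independent of $\bbeta$ given the covariates. So Lemma~\ref{lem:signs} yields
\begin{equation}\label{eq:lower}
\Ra\ge\big(1-24\sqrt{N/D_\ell}\,\big)\,\|f_0-\Pi_\ell f_0\|^2\qquad\text{whenever }D_\ell\ge16N .
\end{equation}

For part (c), fix an integer $\ell>1/c$. Then $D_\ell/N\to\infty$ by Equation~\ref{eq:dim}. Equation~\ref{eq:lowtail} with $\eta=1$ gives $\liminf\Ra\ge T_0(2\ell^2)>0$.

For part (b), fix $\epsilon\in(0,1)$ and take $\ell=\ell_+$. Lemma~\ref{lem:count} and Equation~\ref{eq:dim} give $D_\ell/N\to\infty$. Also $K_\ell\le((1+\epsilon)^2+o(1))(k+k^2/d)$. By Equation~\ref{eq:lower} and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:finallow}
\Ra\ge\frac{\kappa-o(1)}{(1+\epsilon)\sqrt{k+k^2/d}} .
\end{equation}

\emph{A rule that attains the bound.} We use the covariance bound for the Gram--Schmidt walk design \citep{Harshaw2024}. Let $\bv Z$ be a matrix with $N$ rows, each of norm at most one, and let $\delta\in(0,1)$. The walk with robustness parameter $1-\delta$ produces a random $\bv U\in\{-1,+1\}^N$ with
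\[
\E\bv U=\bv0,\qquad\E\bv U\bv U^\top\preceq\big((1-\delta)\bv I+\delta\bv Z\bv Z^\top\big)^{-1}.
\]
Equivalently, by the ridge regression identity, for all vectors $\bv y$ and $\bv a$,
\begin{equation}\label{eq:gsw}
\E(\bv U^\top\bv y)^2\le\frac{\|\bv y-\bv Z\bv a\|^2}{1-\delta}+\frac{\|\bv a\|^2}\delta .
\end{equation}

Take $\ell=\ell_-$ and $\delta=k^{-2}$. Let $D:=\dim\mathcal F_\ell$. By Lemma~\ref{lem:count}, $D\le N/k^6$ eventually. Let $\Phi(\x)\in\R^D$ list an orthonormal basis of $\mathcal F_\ell$, so that $\E\|\Phi(\x)\|^2=D$. Let row $i$ of $\bv Z$ be $\Phi(\x_i)/(k\sqrt D)$ if this vector has norm at most one, and zero otherwise. By Markov's inequality, each row is replaced by zero with probability at most $k^{-2}$.

Let $f$ be any function with $|f|\le2$, and let $\bv c^\top\Phi$ be its projection on $\mathcal F_\ell$, so that $\|\bv c\|\le2$. Apply Equation~\ref{eq:gsw} with $y_i=f(\x_i)$ and $\bv a=k\sqrt D\,\bv c$, and average over the covariates. This gives
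\[
\frac1N\E\Big(\sum_iU_if(\x_i)\Big)^2\le\frac{\mathrm{dist}(f,\mathcal F_\ell)^2+4k^{-2}}{1-k^{-2}}+\frac{4Dk^4}N\le\mathrm{dist}(f,\mathcal F_\ell)^2+O(k^{-2}),
\]
uniformly in $f$. The case $f=1$ gives $\E(\bv U^\top\one)^2=O(N/k^2)$.

Now reverse the first $|\bv U^\top\one|/2$ entries of $\bv U$ that carry the majority sign. Multiply the resulting vector by an independent fair sign, and call it $\W$. Then $\W$ satisfies (A1) and (A2) for every covariate matrix, and for $\vv\in[0,2]^N$,
\[
|\W^\top\vv|\le|\bv U^\top\vv|+2|\bv U^\top\one| .
\]
Because $\mathcal F_\ell$ is rotation invariant, Lemma~\ref{lem:tail} applies to thresholds in every direction. By Minkowski's inequality, the square root of the risk is at most
\[
\Big(\frac{\kappa+o(1)}{\sqrt{K_\ell}}+O(k^{-2})\Big)^{1/2}+O(k^{-1}).
\]
Both error terms are negligible, since $K_\ell\le k^2$. Finally, $K_\ell\ge((1-\epsilon)^2-o(1))(k+k^2/d)$, so
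\begin{equation}\label{eq:finalup}
\Ra\le\frac{\kappa+o(1)}{(1-\epsilon)\sqrt{k+k^2/d}} .
\end{equation}
Equations~\ref{eq:finallow} and \ref{eq:finalup} hold for every fixed $\epsilon$, which proves the formula in part (b). The rule above attains it when $\epsilon$ tends to zero sufficiently slowly.~~$\blacksquare$

\end{document}
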